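# ACTIVE LEARNING OF MULTI-INDEX FUNCTIONS WITH $\ell_\infty$-SMOOTH LINKS AND ARBITRARILY MANY INDICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider uniform approximation of $f(x)=g(Ax)$ on the unit ball of $\mathbb R^d$ from point samples. Existing methods need the number $k$ of rows of $A$ to be small. We show that $k$ may be arbitrary if the rows have norm at most one and the derivatives of $g$ obey fixed bounds relative to the $\ell_\infty$-norm. When $g$ is analytic in this sense, a randomized polynomial-time method attains error $\delta$ from $d\,\delta^{-O(1)}$ noiseless samples. This covers tanh networks of fixed depth, bounded weight norms and any width. For small $\delta$ and $d\ge1/\delta$, deterministic methods need $d^{\Omega(\log(1/\delta))}$ samples. So do randomized methods under Gaussian noise of fixed variance, if they sample within radius two. If the derivative bounds hold on all of $\mathbb R^k$ and sampling is unrestricted, $d\,\delta^{-O(1)}$ noisy samples suffice. If $g$ is self-concordant like, then for fixed $\delta$ and every $k$, $\tilde O(d^2)$ noisy samples within radius two suffice, and the exponent two is optimal.

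***Index Terms*—** Function learning, multi-index functions, Grothendieck's inequality, self-concordant like functions, tractability

## 1. INTRODUCTION

Recovering a function of $d$ variables uniformly from point values takes exponentially many samples if only finite smoothness is known. A standard remedy is the multi-index model $f(x)=g(Ax)$, with an unknown link $g$ and an unknown matrix $A\in\mathbb R^{k\times d}$. Its tractability is usually attributed to the condition $k\ll d$. Yet its main examples, neural networks and logistic losses, often have $k\ge d$.

We first review the closest earlier work. Cohen *et al.* [2] treated $k=1$. Fornasier *et al.* [3] and Tyagi and Cevher [4] estimated the row space of $A$ from gradients, assuming that the gradient second-moment matrix has $k$ eigenvalues at least $\alpha>0$. Bogunovic *et al.* [1] added central differences and a self-concordant like assumption. Their stated bound amounts to $O(d^{11/4})$ noisy samples in total for fixed $k$ and $\alpha=\Theta(1/d)$. With finite smoothness alone, even $k=1$ is intractable [5], while analytic links with $k=1$ can be recovered from very precise samples [6]. Taylor expansion gives quasi-polynomial bounds for general classes of very smooth functions [7]. Norm-bounded smooth networks can be learned by kernel methods in an average sense [8], whereas [9, 10] give negative results for uniform learning of networks. Kunsch [11], building on work of Mathé, obtained polynomial bounds for uniform approximation in certain Hilbert spaces, using Gaussian linear functionals instead of point samples.

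The methods of [1, 3, 4] end by approximating a general function of $k$ variables. This costs exponentially many samples in $k$, and the reduction gains nothing once $k\ge d$. Our main result, Theorem 3.1, removes the dependence on $k$ for links that are analytic relative to the $\ell_\infty$-norm. For a fixed analyticity parameter, $d\,\delta^{-O(1)}$ noiseless samples suffice, with no assumption on rank, sparsity or conditioning. We then determine the effect of noise, and what the self-concordant like assumption of [1] contributes when $k$ is unbounded.

The role of low rank is taken over by Grothendieck's inequality, which bounds the derivative tensors of $f$ independently of $k$ and $d$. A related use of a Banach space inequality in learning, for mean-square error on the Boolean cube, appears in [12].

### 1.1. Problem Setup and Assumptions

Let $d\ge2$. Write $B$ for the closed unit ball of $\mathbb R^d$, $\Omega$ for the open ball of radius two, and $\|\cdot\|$ for the Euclidean norm and the induced operator norm. We consider

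$$f(x)=g(Ax),\qquad A\in\mathbb R^{k\times d}\text{ with rows of norm at most }1,\tag{1}$$

where $k$, $A$ and $g$ are unknown. Thus $\|Ax\|_\infty\le\|x\|$, and $A$ maps $\Omega$ into $Q=(-2,2)^k$.

A sample at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. A method is *local* if it samples only in $\Omega$. It *attains error* $\delta\in(0,1/2]$ if, for each admissible $f$, its output satisfies $\|\hat f-f\|_{L_\infty(B)}\le\delta$ with probability at least $3/4$.

For a $p$-linear form $S$, let $\|S\|_F$ be the Euclidean norm of its coefficients, and put
$$\|S\|_\square=\sup\{|S[u_1,\dots,u_p]|:\|u_i\|_\infty\le1\}.$$
For a known $M\ge1$, our derivative bounds have the form

$$\|D^pg(y)\|_\square\le p!\,M^p.\tag{2}$$

**Definition 1.1** ([1], with the $\ell_\infty$-norm). A function $g\in C^3(Q)$ is *self-concordant like* with parameter $M$ if $|D^3g(y)[u,v,v]|\le M\|u\|_\infty D^2g(y)[v,v]$ for all $y\in Q$ and $u,v\in\mathbb R^k$.

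Each result uses one or two of the following assumptions.

1. **(A)** Inequality (2) holds on $Q$ for all $p\ge0$.
2. **(G$_q$)** We have $g\in C^{2q}(\mathbb R^k)$, and (2) holds on $\mathbb R^k$ for $0\le p\le2q$. Here $q\ge1$, and (G$_\infty$) means that this holds for every $q$.
3. **(S)** The link satisfies Definition 1.1, and (2) holds on $Q$ for $0\le p\le2$.

Bounds on individual partial derivatives give (2) only after multiplying $M$ by $k$. In the standard examples, however, $M$ does not depend on $k$. If $g$ is holomorphic and bounded by one within complex $\ell_\infty$-distance $\rho$ of $y$, Cauchy's formula gives $\|D^pg(y)\|_\square\le(p/\rho)^p\le p!(e/\rho)^p$.

- *Networks.* Consider a tanh network with $D$ hidden layers, first weight matrix $A$, and arbitrary widths and biases. Suppose that the rows of all later weight matrices have $\ell_1$-norm at most $\Lambda\ge1$. On $|\mathrm{Im}\,z|\le\pi/4$ we have $|\tanh z|\le1$ and $|\tanh'z|\le2$, so imaginary parts grow by at most a factor $2\Lambda$ per layer. The network divided by $\Lambda$ therefore satisfies (G$_\infty$), and hence (A), with $M=4(2\Lambda)^{D-1}$.
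- *Logistic models.* Consider $\log\sum_ie^{y_i+b_i}$, or a convex combination of the functions $\log(1+e^{y_i+b_i})$. These are self-concordant like with parameter $2$. Their complex gradients have $\ell_1$-norm at most $\sqrt2$ when $\|\mathrm{Im}\,y\|_\infty\le\pi/4$. Thus $(g-g(0))/4$ satisfies (A) and (S) with $M=4$.

Throughout, $\ell=\log(1/\delta)$. The letters $c,C$ denote positive constants that may change between occurrences and depend only on their subscripts. The table summarizes our results for sufficiently small $\delta$ and $d\ge1/\delta$. In it, "noisy" means $\sigma=1$.

| Assumption | Samples | Sufficient | Necessary |
|---|---|---|---|
| (A) | noiseless, local | $d\,\delta^{-C_M}$ | $d/2$ |
| (A) | noiseless, local, deterministic | $d^{C_M\ell}$ | $d^{c\ell}$ |
| (A) | noisy, local | $d^{C_M\ell}$ | $d^{c\ell}$ |
| (G$_\infty$) | noisy, anywhere | $d\,\delta^{-CM^2}$ | |
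| (G$_q$) | noisy, anywhere | $d\exp(CqM^2\delta^{-1/q})$ | $\exp(c_q\delta^{-1/q})$ |
| (S) | noisy, local | $d^2(\delta^{-1}\log d)^{C_M}+e^{C_M/\delta}$ | $\max\{cd^2/\delta^2,e^{c/\delta}\}$ |
| (A) and (S) | noisy, local | $d^2(\delta^{-1}\log d)^{C_M}+\delta^{-C_M\ell}$ | $\max\{cd^2/\delta^2,\delta^{-c\ell}\}$ |

## 2. SAMPLING SCHEME

Our plan is to build, from a few samples, a random function $Z$ such that $Z(x)$ has mean close to $f(x)$ and dimension-free variance for every $x\in B$. This section provides the tools.

### 2.1. Sampling Points

Assume (A) and put $T_p=D^pf(0)/p!$. The central differences of [1] isolate the first derivative. We use a higher-order analogue to isolate each $T_p$.

Fix $1\le p\le N$, $h\in(0,1]$ and $u_1,\dots,u_p\in B$. For $s\in\{\pm1\}^p$, let $x_s=p^{-1}\sum_is_iu_i\in B$. We sample at the points $(jh/N)x_s$ for $0\le j\le N$.

**Proposition 2.1** *If each of these $2^p(N+1)$ samples has error at most $\nu$, an explicit linear combination of them estimates $T_p[u_1,\dots,u_p]$ with error at most*

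$$(e/h)^p\,11^N\big((Mh)^{N+1}+\nu\big).\tag{3}$$

*Proof.* For $x\in B$, the function $t\mapsto f(thx)$ differs on $[0,1]$ from its degree-$N$ Taylor polynomial by at most $(Mh)^{N+1}$. The coefficient of $t^p$ in that polynomial is $h^pT_p[x,\dots,x]$.

Interpolate the samples at the nodes $j/N$. The Lagrange polynomials are $\prod_{i\ne j}(Nt-i)/(j-i)$, and the absolute values of all their coefficients sum to at most
$$\sum_{j=0}^N\frac{(2N)^N}{j!(N-j)!}=\frac{(4N)^N}{N!}\le11^N.$$
The interpolant thus gives $T_p[x,\dots,x]$ with error at most $h^{-p}11^N((Mh)^{N+1}+\nu)$. Now use $p^p/p!\le e^p$ and the polarization identity

$$T_p[u_1,\dots,u_p]=\frac{p^p}{2^pp!}\sum_ss_1\cdots s_p\,T_p[x_s,\dots,x_s].\qquad\blacksquare\tag{4}$$

### 2.2. Dimension-Free Bounds on the Derivatives

Grothendieck's inequality, whose real constant is less than $2$ (see [13]), states that for every $W\in\mathbb R^{k\times k}$ and all $a_1,\dots,a_k\in B$,
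$$\sum_{i,j}W_{ij}\langle a_i,a_j\rangle\le2\max_{u,v\in\{\pm1\}^k}u^TWv.$$
By the separation theorem, $AA^T/2$ lies in the convex hull of the matrices $uv^T$. Hence there is a random pair of sign vectors with

$$AA^T=2\,\mathbb E[uv^T].\tag{5}$$

The first inequality below is a form of the multilinear Grothendieck theorem of [14].

**Proposition 2.2** *Wherever $g$ has the indicated continuous derivatives,*
$$\|D^pf(x)\|_F\le2^{p/2}\|D^pg(Ax)\|_\square,\qquad|\Delta^qf(x)|\le2^q\|D^{2q}g(Ax)\|_\square,$$
*where $\Delta$ is the Laplacian.*

*Proof.* Let $(u_l,v_l)$ be independent copies of the pair in (5), and put $S=D^pg(Ax)$. The chain rule gives
$$\|D^pf(x)\|_F^2=\sum_{i,j\in\{1,\dots,k\}^p}S_iS_j\prod_{l=1}^p(AA^T)_{i_lj_l}=2^p\,\mathbb E\big[S[u_1,\dots,u_p]\,S[v_1,\dots,v_p]\big].$$
In the same way, $\Delta^qf(x)=2^q\,\mathbb E\,D^{2q}g(Ax)[u_1,v_1,\dots,u_q,v_q]$. Both bounds follow. $\blacksquare$

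### 2.3. From Pointwise to Uniform Estimates

We use the median of means, as in [15]. Let $\pi(x)$ be obtained by rounding each coordinate of $x$ towards zero to a multiple of $\delta/(4M\sqrt d)$. Given $m_2$ groups of $m_1$ independent copies of a random function $Z$, define $\hat f(x)$ as the median of the group averages at $\pi(x)$.

**Lemma 2.1** *Let $f$ be $M$-Lipschitz on $B$. Suppose that $|\mathbb EZ(x)-f(x)|\le\delta/4$ and $\mathbb EZ(x)^2\le\Gamma$ for all $x\in B$. Take $m_1=\lceil128\Gamma/\delta^2\rceil$, and let $m_2$ be the least odd integer exceeding $4d\log(36M/\delta)+20$. Then $\|\hat f-f\|_{L_\infty(B)}\le\delta$ with probability at least $0.99$. This remains true if each copy of $Z$ is perturbed arbitrarily by at most $\delta/4$.*

*Proof.* At a fixed point, Chebyshev's inequality shows that a group average deviates from its mean by more than $\delta/4$ with probability at most $1/8$. By Hoeffding's inequality, the median does so with probability at most $e^{-m_2/4}$.

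The grid cubes centered at points of $\pi(B)\subseteq B$ lie in $2B$, and $\mathrm{vol}(B)\le(2\pi e/d)^{d/2}$. Hence $|\pi(B)|\le(36M/\delta)^d$, and a union bound gives failure probability at most $e^{-5}$. Deviation, bias, rounding and perturbation each contribute at most $\delta/4$. $\blacksquare$

## 3. NOISELESS OBSERVATIONS

The Taylor series of $f$ at the origin need not converge on $B$. We first replace it by a weighted series, and then estimate that series by a random sketch.

### 3.1. Analytic Continuation

The following is a classical conformal mapping argument. A similar logarithmic map is used in [16].

**Lemma 3.1** *Let $K\ge1$, $\eta\in(0,1)$ and $L=\lceil2e^{4K}\log(2e^{4K}/\eta)\rceil$. There are explicit weights $w_0,\dots,w_L\in[0,1]$ such that every function $\varphi$ with $|\varphi^{(p)}|\le p!K^p$ on $(-2,2)$ for all $p\ge0$ satisfies*
$$\Big|\varphi(1)-\sum_{p=0}^Lw_p\frac{\varphi^{(p)}(0)}{p!}\Big|\le\eta.$$

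*Proof.* The Taylor series at real points extend $\varphi$ holomorphically to the rectangle $|\mathrm{Re}\,z|<2$, $|\mathrm{Im}\,z|<1/(2K)$, where $|\varphi|\le2$. The map
$$\psi(z)=-\frac1{4K}\log\big(1-(1-e^{-8K})z\big)$$
sends the open unit disc into this rectangle. It has nonnegative Taylor coefficients, $\psi(0)=0$, and $\psi(z_0)=1$ for $z_0=(1+e^{-4K})^{-1}$.

Write $\varphi\circ\psi=\sum_nc_nz^n$. Cauchy's estimate gives $|c_n|\le2$, so
$$\Big|\varphi(1)-\sum_{n\le L}c_nz_0^n\Big|\le2e^{4K}z_0^L\le2e^{4K}\exp(-Le^{-4K}/2)\le\eta.$$
The partial sum has the required form, with $w_p$ equal to the degree-$L$ Taylor polynomial of $\psi^p$ evaluated at $z_0$. Nonnegativity of the coefficients gives $0\le w_p\le\psi(z_0)^p=1$. $\blacksquare$

### 3.2. Function Approximation

Apply Lemma 3.1 to $\varphi(t)=f(tx)$ with $K=M$ and $\eta=\delta/4$. Then $L\le e^{CM}\ell$, and

$$\Big|f(x)-\sum_{p=0}^Lw_pT_p[x,\dots,x]\Big|\le\delta/4\qquad(x\in B).\tag{6}$$

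Draw independent uniform directions $\phi_1,\dots,\phi_L\in\{\pm1\}^d$, and set

$$Z(x)=\sum_{p=0}^Lw_p\,T_p[\phi_1,\dots,\phi_p]\prod_{i=1}^p\langle\phi_i,x\rangle.\tag{7}$$

This function depends on $f$ only through $L+1$ numbers. The variance calculation below is that of product sign sketches [17].

**Lemma 3.2** *Under (A), $|\mathbb EZ(x)-f(x)|\le\delta/4$ and $\mathbb EZ(x)^2\le4(3M)^{2L}$ for all $x\in B$.*

*Proof.* Since $\mathbb E[\langle\phi,x\rangle\phi]=x$, the first claim follows from (6). Next,
$$\mathbb E[\langle\phi,x\rangle^2\phi\phi^T]=\|x\|^2I+2xx^T-2\,\mathrm{diag}(x_1^2,\dots,x_d^2)\preceq3I.$$
By independence, the second moment of the $p$th term of (7) is $w_p^2$ times the quadratic form of the $p$th tensor power of this matrix at $T_p$. It is therefore at most $3^p\|T_p\|_F^2$, and Proposition 2.2 bounds this by $(6M^2)^p$. Minkowski's inequality completes the proof. $\blacksquare$

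**Theorem 3.1** *Assume (1) and (A), with $k$ arbitrary. A non-adaptive randomized method attains error $\delta$ with probability at least $0.99$ from*
$$m\le d\,\delta^{-C_M},\qquad C_M\le e^{CM},$$
*noiseless samples in $B$. Constructing $\hat f$ and evaluating it at a point each take at most $d^2\delta^{-C_M}$ real arithmetic operations. With $d\log d\cdot\delta^{-C_M}$ samples, the same accuracy is attained when each sample has an arbitrary error of size at most $d^{-C_M\ell}$.*

*Proof.* By (2), $f$ is $M$-Lipschitz. Lemmas 2.1 and 3.2 show that $O(d(3M)^{2L}\delta^{-2}\log(36M/\delta))$ copies of $Z$ suffice, provided each is computed to uniform accuracy $\delta/4$.

To compute a copy, sample $T_0=f(0)$ and apply Proposition 2.1 with $u_i=\phi_i/\sqrt d$, for $p=1,\dots,L$ and some $N\ge L$. This takes at most $2^{L+1}(N+1)$ samples. Since $|\langle\phi_i,x\rangle|\le\sqrt d$, the uniform error is at most

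$$(L+1)(ed/h)^L\,11^N\big((Mh)^{N+1}+\nu\big).\tag{8}$$

If $\nu=0$, take $N=L$. Then (8) equals $(L+1)(11edM)^LMh$, which is at most $\delta/4$ for small $h$.

For inexact samples, take $h=1/(22M)$ and suppose $\nu\le22^{-N}$. Then (8) is at most $(L+1)(22eMd)^L2^{1-N}$, so some $N=O(L\log(Md))$ suffices.

The sample bounds follow from $L\le e^{CM}\ell$. Evaluating one copy of (7) takes $O(Ld)$ operations, and all weights can be computed in time polynomial in $N$. $\blacksquare$

The method does not identify $A$ or $g$, which $f$ does not determine when $k$ is unrestricted.

### 3.3. The Roles of Randomization and of the Norm

Estimating every entry of $T_0,\dots,T_L$ by Proposition 2.1 and using (6) gives a deterministic method with $d^{C_M\ell}$ samples. We show that the order of this exponent cannot be improved. For this and the later lower bounds, put

$$p_\delta=\lfloor\log_5(1/(4\delta))\rfloor.\tag{9}$$

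We also note that if $g(y)=S[y,\dots,y]$ for a $p$-linear form $S$, then on $Q$

$$\|D^jg(y)\|_\square\le j!\binom pj2^{p-j}\|S\|_\square\le j!\,3^p\|S\|_\square.\tag{10}$$

**Theorem 3.2** *Let $d\ge4$ and $p=p_\delta\ge1$. Under (A), even with $M=1$, every deterministic adaptive method attaining error $\delta$ needs more than $d^{p/2}/(16\,p!)$ noiseless samples.*

*Proof.* For a $p$-linear form $T$ on $\mathbb R^d$, let $E(T)$ be the infimum of $\|S\|_\square$ over all representations $T=S[A\,\cdot,\dots,A\,\cdot]$ with $A$ as in (1). Stacking matrices shows that $E$ is subadditive. A tensor product of unit vectors has $E\le1$, and the choice $A=I$ gives $E(T)\le d^{p/2}\|T\|$. We claim that

$$E(T)\le2d^{p/4}\|T\|_F.\tag{11}$$

Assume $\|T\|_F=1$ and use the greedy decomposition of [18]. While the remainder has operator norm $\lambda_j>d^{-p/4}$, subtract its best rank-one approximation. This lowers the squared Frobenius norm by $\lambda_j^2$. The process therefore stops, and $\sum_j\lambda_j\le d^{p/4}\sum_j\lambda_j^2\le d^{p/4}$. The final remainder has $E\le d^{p/4}$, which proves (11).

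Suppose that $m\le d^{p/2}/(16\,p!)$. Let $x_1,\dots,x_m$ be the points sampled when every answer is zero, and let $\Pi$ be the orthogonal projection onto the span of the $x_i^{\otimes p}$. Draw $z\in\mathbb C^d$ with independent coordinates, uniform on the circle of radius $d^{-1/2}$. Distinct monomials in $z$ are orthogonal, so $\mathbb E|\langle U,z^{\otimes p}\rangle|^2\le p!\,d^{-p}$ for each symmetric $U$ with $\|U\|_F=1$. Some unit vector $z$ therefore satisfies
$$\|\Pi z^{\otimes p}\|_F\le(m\,p!\,d^{-p})^{1/2}\le d^{-p/4}/4.$$

After multiplying $z$ by a phase, we may assume that $z=a+ib$ with $a\perp b$ and $\|a\|^2\ge1/2$. Let $R=\mathrm{Re}\,z^{\otimes p}$. Take as rows unit vectors along $a$ and $b$, and take $S[u_1,\dots,u_p]=\mathrm{Re}\prod_j(\|a\|u_{j1}+i\|b\|u_{j2})$. This shows $E(R)\le1$. By (11), the form $T=R-\Pi R$ has $E(T)\le3/2$.

By (10), both functions $f_\pm(x)=\pm\frac123^{-p}T[x,\dots,x]$ satisfy (A) with $M=1$. They vanish at every $x_i$, so the method returns the same output for both. However,
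$$f_+(a/\|a\|)\ge\tfrac123^{-p}\big(2^{-p/2}-d^{-p/4}/4\big)\ge\tfrac38(3\sqrt2)^{-p}>\delta,$$
so that output has error greater than $\delta$ for one of them. $\blacksquare$

Nor can the $\ell_\infty$-norm be replaced by the Euclidean norm used in [1]. Suppose that $A=I$ and that (2) is imposed on $\Omega$ in the Euclidean operator norm. By (4) and the analogue of (10), the class then contains every homogeneous polynomial of degree $p$ bounded by $(3e)^{-p}$ on $B$. Kunsch [19] proved that if a class contains the $L_\infty$-ball of radius $b$ of a $2m$-dimensional space, then every adaptive randomized method using $m$ linear measurements has worst-case expected error at least $b/30$. Expected error below $(3e)^{-p}/30$ thus requires $2m>\binom{d+p-1}p$. This excludes any bound polynomial in $d$ and $1/\delta$.

## 4. NOISY OBSERVATIONS

Averaging $1+\lceil100m\sigma^2/\nu^2\rceil$ repetitions of each of $m$ samples brings all errors below $\nu$ with probability at least $0.99$, by Chebyshev's inequality. Under (A), Theorem 3.1 therefore gives error $\delta$ with probability at least $0.98$ from

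$$(1+\sigma^2)\,d^{C_M\ell}\tag{12}$$

local samples. Section 4.4 shows that this exponent has the right order. We first describe two settings in which it can be avoided.

### 4.1. Sampling Outside the Ball

The second bound of Proposition 2.2 shows that Gaussian smoothing changes $f$ slowly. We estimate several smoothed versions of $f$ and apply Richardson extrapolation.

**Theorem 4.1** *Assume (1) and (G$_q$). Error $\delta$ is attained with probability at least $0.99$ from*
$$m\le(1+\sigma^2)\,d\,\exp(CqM^2\delta^{-1/q})$$
*noisy samples at independent centered Gaussian points. Under (G$_\infty$), $m\le(1+\sigma^2)\,d\,\delta^{-CM^2}$ samples suffice. Evaluating $\hat f$ takes $O(dm)$ operations.*

*Proof.* Fix $x\in B$, and let $F(t)=\mathbb Ef(x+\sqrt t\,G)$ with $G\sim\mathcal N(0,I)$. The heat equation gives $F^{(q)}(t)=2^{-q}\mathbb E\Delta^qf(x+\sqrt t\,G)$. By Proposition 2.2, $|F^{(q)}|\le(2q)!M^{2q}$ on $[0,\infty)$.

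Put $\tau=(\delta/8)^{1/q}/(4qM^2)$ and $t_j=\tau(1+j/q)$ for $1\le j\le q$. Let $\lambda_j$ be the Lagrange weights for extrapolation from these nodes to zero. Then
$$\Big|f(x)-\sum_j\lambda_jF(t_j)\Big|\le\frac{(2q)!M^{2q}}{q!}(2\tau)^q\le\frac\delta8,\qquad\sum_j|\lambda_j|\le\frac{(4q)^{q-1}}{(q-1)!}\le11^q.$$

Draw $X_j\sim\mathcal N(0,t_jI)$, let $Y_j$ be the noisy sample at $X_j$, and set
$$Z(x)=\sum_{j=1}^q\lambda_jY_j\exp\Big(\frac{\langle x,X_j\rangle}{t_j}-\frac{\|x\|^2}{2t_j}\Big).$$
The exponential is the likelihood ratio of $\mathcal N(x,t_jI)$ to $\mathcal N(0,t_jI)$. It has mean one and second moment at most $e^{1/\tau}$. Hence $\mathbb EZ(x)=\sum_j\lambda_jF(t_j)$, and since $|f|\le1$,
$$\mathbb EZ(x)^2\le121^q(1+\sigma^2)e^{1/\tau}.$$
Lemma 2.1 and the inequality $q\delta^{-1/q}\ge\ell$ give the first bound. The second follows with $q=\lceil\ell\rceil$. $\blacksquare$

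This also improves the dependence on $M$ in Theorem 3.1, at the price of a factor $(kd)^{o(1)}$.

**Corollary 4.1** *Under (1) and (G$_\infty$), with $k$ known, error $\delta$ is attained from $d\,\delta^{-CM^2}e^{C\sqrt{\log(kd)}}$ noiseless samples in $B$.*

*Proof.* We simulate the preceding method, with $q=\lceil\ell\rceil$ and with the bound $\Gamma$ multiplied by four. For each of its $m$ points $X$, the coordinates of $MAX$ are Gaussian with variance at most $1/(4q)$. With probability at least $7/8$, all of them are bounded in absolute value by
$$K=1+\sqrt{\log(16km)/(2q)}\le C\big(M+\sqrt{\log(kd)}\big).$$

When this bound holds at $X$, Lemma 3.1 applies to $\varphi(t)=f(tX)$ with $\eta=11^{-q}\delta/16$. The interpolation in Proposition 2.1, with $N=L$ and small $h$, gives the required Taylor coefficients to any accuracy. We thus obtain $f(X)$ within $2\eta$ from $L+1\le e^{CK}\ell$ samples in $B$.

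For the analysis, replace the computed value by $f(X)$ whenever the bound fails at $X$. The copies of $Z$ remain independent, their bias is at most $\delta/8+2\eta\,11^q=\delta/4$, and the second-moment bound grows by at most a factor of four. Lemma 2.1 applies, and the total failure probability is at most $1/8+0.01$. $\blacksquare$

### 4.2. Subspace Approximation

We return to local sampling and assume (S). We will find a subspace, of dimension independent of $k$ and $d$, that nearly determines $f$.

Put $H=\nabla^2f(0)$ and $\|v\|_H^2=v^THv$. Definition 1.1 forces $H\succeq0$, and Proposition 2.2 gives $\mathrm{tr}\,H\le4M^2$. After dividing $f$, $\sigma$ and $\delta$ by $4M^2$, we may assume $\mathrm{tr}\,H\le1$. The function $f$ is self-concordant like for the Euclidean norm, so Grönwall's inequality gives, as in [20],

$$e^{-M\|x\|}H\preceq\nabla^2f(x)\preceq e^{M\|x\|}H\qquad(x\in\Omega).\tag{13}$$

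In particular, $|u^T(\nabla^2f(x)-H)v|\le2M\|x\|\,\|u\|_H\|v\|_H$ when $\|x\|\le1/M$.

Fix $\beta\in(0,1)$ and $\epsilon=\beta/(4M)$. For a unit vector $v$ and each coordinate $i$, average $\lceil(1+\sigma^2)d/(\epsilon^4\beta^2)\rceil$ noisy evaluations of
$$\frac1{4\epsilon^2}\sum_{s,s'=\pm1}ss'f(\epsilon sv+\epsilon s'e_i).$$
This difference is an average of $e_i^T\nabla^2f(x)v$ over points with $\|x\|\le2\epsilon$. It therefore differs from $(Hv)_i$ by at most $\beta\|v\|_H\sqrt{H_{ii}}$. Extending by homogeneity, we obtain for any $v$ an estimate

$$\mathcal H(v)=Hv+b+\|v\|z,\qquad\|b\|\le\beta\|v\|_H,\tag{14}$$

where $z$ is fresh centered Gaussian noise with covariance at most $\beta^2I/d$. One call costs at most $C_M(1+\sigma^2)d^2\beta^{-6}$ samples. The self-concordant like property makes the bias proportional to $\|v\|_H$, which is what keeps the step $\epsilon$ from shrinking polynomially with $d$.

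We use (14) in a noisy power method [21], a tool applied to polynomial bandits in [22]. Fix $\eta\in(0,1)$, and put $J=\lceil\log_2d\rceil$ and $\beta=\eta/(8000J^2)$. Given a subspace $V$, let $P$ be the projection onto $V^\perp$. One *round* draws $G\sim\mathcal N(0,I)$, computes
$$y_0=PG,\qquad y_{t+1}=P\mathcal H(y_t)\quad(0\le t<J),$$
and adds $y_J$ to $V$.

**Lemma 4.1** *If $\|PHP\|\ge\eta$, then with probability at least $1/2$ a round lowers $\mathrm{tr}(PHP)$ by at least $\eta^2/32400$.*

*Proof.* Let $\lambda=\|PHP\|\le1$, let $u$ be a corresponding unit eigenvector, and let $z_t$ be the noise in step $t$. The event $|\langle u,G\rangle|\ge1/2$ has probability greater than $0.61$. By Markov's inequality, the bounds $\|PG\|_H\le5$ and $\|G\|\le5\sqrt d$ each fail with probability at most $0.04$, and
$$\sum_{t<J}\big(\|z_t\|+\sqrt d\,\|Pz_t\|_H+\sqrt d\,|\langle u,z_t\rangle|\big)\le100J\beta$$
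fails with probability at most $0.03$. Assume that all four events hold.

Put $v_t=\lambda^{-t}y_t$, $N_t=\|v_t\|_H+\|v_t\|/\sqrt d$, and $\theta=100J\beta/\eta=1/(80J)$. By (14), $v_{t+1}=\lambda^{-1}PHPv_t+\xi_t$, where
$$\|\xi_t\|\le2\theta\|v_t\|,\qquad\|\xi_t\|_H\le\theta N_t,\qquad|\langle u,\xi_t\rangle|\le\theta N_t.$$
On $V^\perp$, the map $\lambda^{-1}PHP$ increases neither $\|\cdot\|$ nor $\|\cdot\|_H$. Thus $N_{t+1}\le(1+3\theta)N_t$. Since $N_0\le10$, we have $N_t\le20$ for $t\le J$. It follows that $|\langle u,v_J\rangle|\ge1/2-20\theta J=1/4$, and so $\|v_J\|_H^2\ge\lambda/16$.

Moreover,
$$\|v_{t+1}\|\le\lambda^{-1/2}\|v_t\|_H+2\theta\|v_t\|\le20\lambda^{-1/2}+\|v_t\|/2,$$
which gives $\|v_J\|\le45\lambda^{-1/2}$. The trace falls by $\|v_J\|_H^2/\|v_J\|^2\ge\lambda^2/32400$. $\blacksquare$

**Lemma 4.2** *Under (S), $(1+\sigma^2)d^2(\delta^{-1}\log d)^{C_M}$ local samples yield a subspace $V$ of dimension at most $C_M\delta^{-4}$ whose orthogonal projection $\Pi$ satisfies, with probability at least $5/6$,*
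$$\sup_{x\in B}|f(x)-f(\Pi x)|\le\delta/2.$$

*Proof.* Estimate $\nabla f(0)$ by coordinatewise central differences with step $\delta e^{-M}/8$. By (13), the bias in coordinate $i$ is at most $\delta H_{ii}/8$, so the bias vector has norm at most $\delta/8$. With $C_M(1+\sigma^2)d\delta^{-4}$ repetitions per coordinate, the estimate is within $\delta/4$ of $\nabla f(0)$ with probability at least $11/12$. Let $V$ initially be its span.

Run $n=\lceil10^6/\eta^2\rceil$ rounds with $\eta=(\delta e^{-M}/4)^2$. Let $\gamma$ be the probability that $\|PHP\|\ge\eta$ at the end. This norm never increases, so by Lemma 4.1 the expected total decrease of the trace is at least $n\gamma\eta^2/64800$. The decrease is at most one, so $\gamma\le1/12$.

Suppose that both steps succeed. For $x\in B$, the mean value theorem gives $\zeta\in B$ with
$$f(x)-f(\Pi x)=\langle\nabla f(0),Px\rangle+\int_0^1\zeta^T\nabla^2f(t\zeta)Px\,dt.$$
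The first term has absolute value at most $\delta/4$. By (13), the second has absolute value at most $e^M\|\zeta\|_H\|Px\|_H\le e^M\sqrt\eta=\delta/4$. $\blacksquare$

### 4.3. Function Approximation

**Theorem 4.2** *Assume (1) and (S), with $k$ arbitrary. An adaptive local method attains error $\delta$ from*
$$(1+\sigma^2)\Big[d^2(\delta^{-1}\log d)^{C_M}+e^{C_M/\delta}\Big]$$
*noisy samples. If (A) also holds, $e^{C_M/\delta}$ can be replaced by $\delta^{-C_M\ell}$.*

*Proof.* By Lemma 4.2, it suffices to approximate $f$ on $B\cap V$ within $\delta/2$, with failure probability at most $1/12$, and to compose the result with $\Pi$. Let $r=\dim V\le C_M\delta^{-4}$. In orthonormal coordinates on $V$, the restriction of $f$ has the form (1) with the same link. Under (A), the claim therefore follows from (12) with $\max\{r,2\}$ in place of $d$.

Under (S) alone, let $H_V$ be the Hessian of the restriction at zero. Apply (14) to a basis of $V$ with $\beta=c/r^2$, and symmetrize. With probability at least $23/24$, this estimates $H_V$ within $1/r$ in operator norm, at a cost of $C_M(1+\sigma^2)r^C$ samples. Adding $I/r$ gives a matrix $\bar H\succeq H_V$ with $\mathrm{tr}\,\bar H\le3$. We abort unless $\bar H\succeq0$ and $\mathrm{tr}\,\bar H\le3$.

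Choose a maximal $\rho$-separated subset of $B\cap V$ for $\|\cdot\|_{\bar H}$, where $\rho^2=\delta e^{-M}/2$. Sudakov's inequality [23] says that a $\rho$-separated subset of a Euclidean set of Gaussian width $w$ has at most $\exp(Cw^2/\rho^2)$ points. The ellipsoid $\bar H^{1/2}(B\cap V)$ has Gaussian width at most $(\mathrm{tr}\,\bar H)^{1/2}$. Our subset thus has at most $e^{C_M/\delta}$ points.

At each of these points, estimate the value and the gradient along $V$ within $\delta/12$, using repeated central differences. The Hessian has norm at most $e^{2M}$ on $\Omega$. By Chebyshev's inequality, $(1+\sigma^2)e^{C_M/\delta}$ samples make all these estimates correct with probability at least $23/24$.

At $x\in B\cap V$, output the estimated tangent plane of the point nearest to $x$ in $\|\cdot\|_{\bar H}$. The estimation error is at most $\delta/4$. By (13), the Taylor error is at most $e^M\rho^2/2=\delta/4$. $\blacksquare$

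### 4.4. Lower Bounds

Part (i) below is a standard bound for linear functions. The hidden monomial in (ii) and (iii) is the usual hard instance for polynomial bandits [22, 24].

**Theorem 4.3** *Let $\delta$ be smaller than an absolute constant, or a constant depending on $q$ in (v), and let $d\ge1/\delta$. Even for $M=1$, every adaptive randomized method attaining error $\delta$ needs at least the following number of samples. In (i)–(iv) the method is assumed local.*

*(i) $\max\{d/2,\ \sigma^2d^2/(1600\delta^2)\}$ under (A) and (S) together.*

*(ii) $\sigma^2d^{c\ell}$ under (A).*

*(iii) $\sigma^2\delta^{-c\ell}$ under (A) and (S) together.*

*(iv) $e^{c/\delta}$ under (S), even if $\sigma=0$.*

*(v) $\exp(c_q\delta^{-1/q})$ under (G$_q$), even if $\sigma=0$.*

*Proof.* (i) Let $f(x)=\langle a,x\rangle$ with $a\sim\mathcal N(0,s^2I/d)$ and $s=20\delta$. With probability at least $3/4$ we have $\|a\|\le1/2$, and then $f$ satisfies (A) and (S). A successful method thus locates $a$ in a ball of radius $2\delta$ with probability at least $9/16$.

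Consider a Gaussian measure on $\mathbb R^n$ whose precision matrix has trace at most $2n^2/s^2$. By the arithmetic–geometric mean inequality, its density is at most $(n/(\pi s^2))^{n/2}$. It therefore gives any ball of radius $2\delta$ mass at most $(2\sqrt{2e}\,\delta/s)^n\le1/4$.

After at most $d/2$ exact samples, the posterior is such a measure on an affine subspace of dimension $n\ge d/2$. After $m$ noisy local samples, its precision matrix has trace at most $d^2/s^2+4m/\sigma^2$. It is again such a measure if $m\le\sigma^2d^2/(4s^2)$. Both cases give a contradiction.

For the other parts we use admissible functions $f_0$ and $f_v$, with $v$ random and $\|f_v-f_0\|_{L_\infty(B)}\ge3\delta$. The laws of a successful method's run on $f_0$ and on $f_v$ are at total variation distance at least $1/2$. Averaging over $v$ gives

$$m\ge\frac{\sigma^2}{\sup_x\mathbb E_v(f_v(x)-f_0(x))^2},\qquad m\ge\frac1{2\sup_x\mathbb P_v(f_v(x)\ne f_0(x))},\tag{15}$$

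where the suprema run over the permitted sample points. The first bound follows from Pinsker's inequality and the chain rule for relative entropy, with expectations taken under $f_0$. The second follows by coupling the two runs until they sample a point where the functions differ.

(ii) Let $p=p_\delta$ as in (9). If $v$ is uniform on the unit sphere of $\mathbb R^n\subseteq\mathbb R^d$, then for $x\in\Omega$,

$$\mathbb E\langle v,x\rangle^{2p}\le4^p(2p-1)!!/n^p\le(4p/n)^p.\tag{16}$$

Take $n=d$, $f_0=0$ and $f_v(x)=3\delta\langle v,x\rangle^p$, which satisfies (A) by (10). Then (15) gives $m\ge\sigma^2(d/(4p))^p$, and the claim follows.

(iii) Let $\chi(1)=1$, and suppose that $3\delta|\chi^{(j)}|\le1/(16n)$ on $(-2,2)$ for $0\le j\le3$. With $v$ as in (16), set
$$f_0(x)=\frac1{16n}\sum_{i\le n}x_i^2,\qquad f_v(x)=f_0(x)+3\delta\chi(\langle v,x\rangle).$$
Take as rows of $A$ an orthonormal basis of $\mathbb R^n$ beginning with $v$. The link is then $g(y)=\|y\|^2/(16n)+3\delta\chi(y_1)$. On $Q$, its quadratic part and all derivatives of that part have $\square$-norm at most $1/4$. Also,
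$$|D^3g[u,w,w]|\le\frac{|u_1|w_1^2}{16n}\le\|u\|_\infty D^2g[w,w].$$
Hence (S) holds for $f_0$ and every $f_v$.

Now choose $\chi(t)=t^p$ and $n=\lfloor1/(288\,\delta\,3^p)\rfloor\le d$. By (10), the condition on $\chi$ is met and (A) holds as well. Since $3^p\le\delta^{-0.7}$, we have $n\ge\lfloor\delta^{-0.3}/288\rfloor$. By (15) and (16), $m\ge\sigma^2(n/(4p))^p\ge\sigma^2\delta^{-c\ell}$.

(iv) Use the construction in (iii) with $\chi(t)=16(t-1/2)_+^4$. Its derivatives up to order three are at most $576$ on $(-2,2)$, so we may take $n=\lfloor1/(27648\,\delta)\rfloor$. The functions $f_v$ and $f_0$ differ at $x\in\Omega$ only if $\langle v,x\rangle>1/2$. By the spherical cap bound, this has probability at most $e^{-n/32}$. Now apply (15).

(v) Fix a smooth $\chi$ with $\chi(0)=1$ that vanishes on $[1/16,\infty)$. Let $A$ select the first $n$ coordinates, and take $f_0=0$ and $g_v(y)=3\delta\chi(\|y-v\|^2)$. Here $v$ is uniform on a $1/2$-separated subset of the unit ball of $\mathbb R^n$ with at least $2^n$ points.

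The derivatives of $g_v$ up to order $2q$ have Euclidean operator norm at most $C_q\delta$, with $C_q\ge1$ independent of $n$. Their $\square$-norms are therefore at most $C_q\delta n^q$, and (G$_q$) holds for $n=\lfloor(C_q\delta)^{-1/q}\rfloor\le d$. At any point, at most one $f_v$ is nonzero. Hence (15) gives $m\ge2^{n-1}$. $\blacksquare$

For large $d$, the linear functions in (i) have conditioning constant $\alpha=\|a\|^2$ of order $\delta^2$ with high probability. At fixed $\delta$, the count in [1, eq. (22)] would be $O(d^{5/4})$ for them. Part (i) shows that this count underestimates the resampling required in that regime.

## 5. CONCLUSIONS

Low rank is not needed for uniform learning of $g(Ax)$ when the rows of $A$ are bounded and the link is regular relative to the $\ell_\infty$-norm. For analytic links with a fixed parameter $M$, randomized noiseless sampling has cost linear in $d$, polynomial in $1/\delta$ and independent of $k$. In high dimension, determinism or noisy local sampling raises the exponent of $d$ to order $\log(1/\delta)$. In the noisy case, the self-concordant like assumption of [1] brings this exponent down to its optimal value of two, up to logarithmic factors.

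We have not optimized the powers of $1/\delta$. In particular, we do not know whether the exponent $e^{CM}$ in Theorem 3.1 can be made polynomial in $M$ without the mild dependence on $k$ in Corollary 4.1.
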